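# Elliptical Tail Copulas as Functions of the Tail Index

Claude

*Autonomous unpublished manuscript*

## Summary

The tail copula λ of an elliptical copula with regularly varying radius is determined by a correlation matrix and a tail index α, which can be estimated by inverting the map α ↦ λ. For two variables this map is known to decrease beyond a threshold that depends on the direction. We ask for its shape on the whole half-line and in any dimension.

In dimension two, for positive correlation and any off-diagonal direction, we show that it rises to a single nondegenerate maximum and then falls. In arbitrary dimension we prove that α^γ λ is unimodal for every γ ≥ 1. We also prove that λ itself is unimodal up to a universal factor, which tends to one for large tail indices. Exact unimodality of λ above dimension two remains open. The stable tail dependence function can have d − 1 turning points in every even dimension d.

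*Keywords:* Elliptical copula, Extremal t model, Identifiability, Localization lemma, Tail copula, Tail index, Unimodality.

## 1 Introduction

When an elliptical copula is used to assess joint extreme losses, its correlations can be estimated from the whole sample, while its tail index has to be inferred from a few extreme observations. It is therefore important to know how the assessment changes with the tail index. Is a smaller index always the cautious choice? How many indices can produce the same joint tail probability?

Let $X=(X_1,\dots,X_d)^T$, $d\ge2$, have continuous marginals $F_1,\dots,F_d$ and the same copula as $GAU$. Here $U$ is uniform on the unit sphere, $R=AA^T=(\rho_{ij})$ is a positive definite correlation matrix, and $G>0$ is independent of $U$ with a regularly varying tail of index $-\alpha<0$. For $x\in(0,\infty)^d$ the tail copula is

$$\lambda(\alpha;x,R)=\lim_{t\to0}t^{-1}P\big(1-F_i(X_i)\le tx_i\ \text{for all } i\big).$$

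Replacing "for all" by "for some" gives the stable tail dependence function $\ell(\alpha;x,R)$. Let $\xi\sim N(0,R)$ and $m_\alpha=E(\xi_1)_+^\alpha$. Theorem 5.1 of Klüppelberg, Kuhn and Peng (2006), together with inclusion–exclusion, gives

$$\lambda(\alpha;x,R)=\frac{E\min_i x_i(\xi_i)_+^\alpha}{m_\alpha},\qquad \ell(\alpha;x,R)=\frac{E\max_i x_i(\xi_i)_+^\alpha}{m_\alpha}. \tag{1.1}$$

This is also called the extremal t model; see Demarta and McNeil (2005). Nikoloulopoulos, Joe and Li (2009) give explicit formulas and limits for small and large α.

For $d=2$ we write $\lambda(\alpha;x,y,\rho)$. Klüppelberg, Kuhn and Peng (2006, Theorem 2.1) proved that this function is strictly decreasing for

$$\alpha>\alpha^*(x,y,\rho):=\big|\ln(x/y)/\ln(\rho\vee0)\big|, \tag{1.2}$$

where $\alpha^*=0$ if $\rho\le0$. They estimate ρ through Kendall's tau and invert $\alpha\mapsto\lambda$ at the empirical tail copula, using only directions in which (1.2) appears to hold. Krajina (2012) estimates α by a method of moments instead.

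Monotonicity in the correlations at fixed α follows from Slepian's inequality. For parameter orderings in other families we refer to Ansari and Rockel (2023) and Corradini and Strokorb (2024). Koike, Hofert and Tsunekawa (2026) maximize the bivariate elliptical tail copula over directions, with the parameters fixed. We know of no result on the shape of $\alpha\mapsto\lambda$ below $\alpha^*$, and of none on its shape off the diagonal when $d\ge3$.

Section 2 settles the bivariate case, and section 3 gives the consequences for estimation. Section 4 contains shape theorems that hold uniformly in $d$, $R$ and $x$, and an example showing that ℓ can oscillate. All proofs are in section 5.

## 2 Main Results for Two Variables

Primes on λ denote derivatives in α, and $\tau=\frac2\pi\arcsin\rho$ is Kendall's tau.

**Theorem 2.1.** *Let $x,y>0$ and $|\rho|<1$. Then $\lambda(\alpha;x,y,\rho)$ tends to $\frac{1+\tau}2(x\wedge y)$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. Moreover:*

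*(a) If $\rho\le0$ or $x=y$, then $\lambda'<0$ on $(0,\infty)$.*

*(b) If $\rho>0$ and $x\ne y$, there is $\alpha_0\in(0,\alpha^*)$ such that $\lambda'>0$ on $(0,\alpha_0)$, $\lambda'<0$ on $(\alpha_0,\infty)$, and $\lambda''(\alpha_0)<0$.*

*(c) For fixed $\rho>0$, the point $\alpha_0$ is a strictly increasing function of $|\ln(x/y)|$ and takes every value in $(0,\infty)$.*

The limits and the monotonicity in (a) are known and are included for completeness. By (b), the restriction (1.2) cannot simply be dropped in any off-diagonal direction when $\rho>0$. By (c), every tail index is then the most cautious one for exactly one ratio $x/y>1$.

A second direction removes the ambiguity in (b), even when ρ is unknown.

**Corollary 2.2.** *For $1\le x_1<x_2$, the map $(\alpha,\rho)\mapsto\big(\lambda(\alpha;x_1,1,\rho),\lambda(\alpha;x_2,1,\rho)\big)$ is injective on $(0,\infty)\times(-1,1)$ and has nonsingular Jacobian.*

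## 3 Consequences for Estimation

In case (b) of Theorem 2.1, the estimating equation $\lambda(\alpha;x,y,\rho)=c$ has exactly one root if $0<c\le\frac{1+\tau}2(x\wedge y)$. It has exactly two roots if $\frac{1+\tau}2(x\wedge y)<c<\lambda(\alpha_0)$.

The turning point also affects the plug-in estimator $\hat\lambda=\lambda(\hat\alpha;x,y,\hat\rho)$. Its limit at rate $\sqrt k$ in Klüppelberg, Kuhn and Peng (2006, Theorem 2.3) is proportional to $\lambda'$. By Theorem 2.1(c), that limit degenerates in some direction whenever $\rho>0$. The next result gives the limit there.

**Corollary 3.1.** *Let $0<\rho<1$ and $\alpha>0$, and choose $(x,y)$ with $\alpha_0=\alpha$. Suppose that $k\to\infty$, $k/n\to0$, $\sqrt k(\hat\alpha-\alpha)\xrightarrow{d}\eta_1$ and $\sqrt n(\hat\rho-\rho)\xrightarrow{d}\eta_2$.*

*(a) If $k/\sqrt n\to0$, then $k(\hat\lambda-\lambda)\xrightarrow{d}\frac12\lambda''(\alpha)\eta_1^2$, where $\lambda''(\alpha)<0$.*

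*(b) If $k/\sqrt n\to\infty$, then $\sqrt n(\hat\lambda-\lambda)\xrightarrow{d}(\partial_\rho\lambda)\,\eta_2$, where $\partial_\rho\lambda>0$.*

Thus in this direction the error is either asymptotically one-sided or of the parametric order $n^{-1/2}$, according to the regime of $k$.

## 4 Elliptical Tail Copulas of Arbitrary Dimension

We now write $\lambda(\alpha)=\lambda(\alpha;x,R)$. The threshold (1.2) has a direct extension.

**Proposition 4.1.** *The function λ is strictly decreasing for $\alpha>\max_{i<j}\alpha^*(x_i,x_j,\rho_{ij})$.*

One unbalanced pair of positively correlated coordinates can make this threshold arbitrarily large. Below it, the rise of λ need not be small.

**Proposition 4.2.** *Let $0<\alpha_1<\alpha_2$, and let all off-diagonal entries of $R$ equal a fixed $\rho\in(0,1)$. Then $\sup_x\lambda(\alpha_2;x,R)/\lambda(\alpha_1;x,R)\to\infty$ as $d\to\infty$.*

So λ can both rise and fall by unbounded factors. Our main multivariate theorem shows that it cannot have a deep valley. We call $g$ *unimodal* if $g(\alpha)\ge g(\alpha_1)\wedge g(\alpha_2)$ whenever $\alpha_1<\alpha<\alpha_2$.

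**Theorem 4.3.** *Let $d\ge2$, $R$ and $x\in(0,\infty)^d$ be arbitrary.*

*(a) For every $\gamma\ge1$, the function $\alpha^\gamma\lambda(\alpha)$ is unimodal on $(0,\infty)$.*

*(b) There is a constant $C$, independent of $d$, $R$ and $x$, such that for $0<\alpha_1<\alpha<\alpha_2$,*

$$\lambda(\alpha)\ \ge\ e^{-C/\sqrt{1+\alpha_1}}\,\big(\lambda(\alpha_1)\wedge\lambda(\alpha_2)\big).$$

Part (a) gives a range of invertibility that does not involve the ratios $x_i/x_j$ explicitly.

**Corollary 4.4.** *The function $\alpha\lambda(\alpha)$ attains its maximum at some $\bar\alpha>0$. On $[\bar\alpha,\infty)$, $\ln\lambda$ is a strictly decreasing concave function of $\ln\alpha$, and*

$$|\ln(\alpha_2/\alpha_1)|\le\big|\ln\big(\lambda(\alpha_2)/\lambda(\alpha_1)\big)\big|,\qquad \alpha_1,\alpha_2\ge\bar\alpha .$$

*If $a<b$ and $b\lambda(b)<a\lambda(a)$, then $\bar\alpha<b$.*

Two evaluations of (1.1) can therefore certify that λ is invertible on a whole half-line. On that half-line, inversion does not enlarge errors on the logarithmic scale.

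**Remark 4.5.** Theorem 4.3(a) fails for every $\gamma<0$, by Proposition 4.2 and because $\lambda(0+)>0$. Its conclusion holds for $\gamma=0$ when $d=2$, by Theorem 2.1. We conjecture that it holds for $\gamma=0$ in every dimension, but we have not proved this. The constant $C$ obtained in our proof of (b) is large.

For $d=2$ we have $\ell=x+y-\lambda$, so ℓ has at most one turning point. This does not extend to higher dimensions.

**Theorem 4.6.** *Let $d=2q$, and let $R$ be block diagonal with $q$ blocks of size two, each with the same correlation $\rho\in(0,1/2)$. There is $x\in(0,\infty)^d$ such that $\alpha\mapsto\ell(\alpha;x,R)$ changes its direction of monotonicity at least $d-1$ times.*

## 5 Proofs

For $|\phi|<\pi/2$, let $p_\alpha(\phi)$ be the probability density proportional to $\cos^\alpha\phi$. Put $u(\phi)=-\ln\cos\phi$, $\bar u=\int u\,p_\alpha$, and

$$T_\alpha(\phi)=\int_\phi^{\pi/2}p_\alpha,\qquad \kappa(\phi)=\frac1{\cos^\alpha\phi}\int_\phi^{\pi/2}(u(t)-\bar u)\cos^\alpha t\,dt .$$

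The function κ is odd. With subscripts on κ denoting partial derivatives,

$$\partial_\alpha T_\alpha=-\kappa\,p_\alpha,\qquad \kappa_\phi=\alpha\kappa\tan\phi-u+\bar u. \tag{5.1}$$

**Lemma 5.1.** *On $(0,\pi/2)$:*

*(i) $u/(\alpha+1)\le\kappa\tan\phi\le u/(\alpha+\frac12)$;*

*(ii) $\kappa_\phi$ is strictly decreasing;*

*(iii) $\kappa_\alpha/\kappa$ is strictly increasing.*

*Proof.* We construct a power series for $\kappa\tan\phi$. For $n\ge1$ put

$$r_n=\frac{n(2n+1)}{(n+1)(2n+\alpha)},\qquad c_n=\frac1{\alpha+n/(n+1)},\qquad v_n=\sum_{j\ge n}r_n\cdots r_{j-1}(1-r_j)c_j .$$

Since $(1-r_n)c_n=1/(2n+\alpha)$, we have $0<r_n<1$ and $\prod r_n=0$. Hence $v_n$ is a convex combination of the strictly decreasing numbers $c_j$, $j\ge n$. From

$$v_n=(1-r_n)c_n+r_nv_{n+1} \tag{5.2}$$

we obtain $1/(\alpha+1)<v_{n+1}<v_n<1/(\alpha+\frac12)$.

Let $s=\sin^2\phi$, so that $u=\sum s^n/(2n)$, and define $w=\sum v_ns^n/(2n)$. Then

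$$\frac{dw}{du}=v_1-\sum_{n\ge1}(v_n-v_{n+1})s^n=\Big(\alpha+\frac1s\Big)w-u+\frac{v_1}2,$$

where the second equality is (5.2), coefficient by coefficient. The first equality shows that $w$ is strictly concave in $u$, with slope less than $1/\alpha$. The second gives

$$\frac d{d\phi}\big(w\cot\phi\,\cos^\alpha\phi\big)=(v_1/2-u)\cos^\alpha\phi .$$

As $0\le w\le2u$, the function $w\cot\phi$ vanishes at both ends of $(0,\pi/2)$. Hence $v_1/2=\bar u$ and $w=\kappa\tan\phi$. This proves (i), and (ii) follows from $\kappa_\phi=\alpha w-u+\bar u$.

For (iii), fix $a\in(0,\pi/2)$ and put $c=\kappa_\alpha(a)/\kappa(a)$. The function $J=(\kappa_\alpha-c\kappa)\cos^\alpha\phi$ vanishes at $0$ and at $a$. It also vanishes at $\pi/2$, because $\kappa_\alpha\cos^\alpha\phi=\partial_\alpha(\kappa\cos^\alpha\phi)+u\kappa\cos^\alpha\phi$. By (5.1) and its derivative in α,

$$J'(\phi)=(w+cu+\text{const})\cos^\alpha\phi .$$

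The bracket is strictly concave in $u$, and by Rolle's theorem it has a zero on each side of $a$. It is therefore positive between these zeros and negative outside them. So $J>0$ on $(a,\pi/2)$, which is (iii). ∎

**Proof of Theorem 2.1.** Assume $x\ge y$ and let $\psi=\arccos\rho$. Define $\phi_1\in[\psi/2,\pi/2)$ and $\phi_2=\psi-\phi_1$ by

$$\frac{\cos\phi_2}{\cos\phi_1}=\rho+\sqrt{1-\rho^2}\,\tan\phi_1=(x/y)^{1/\alpha}. \tag{5.3}$$

Polar coordinates in (1.1) give

$$\lambda=xT_\alpha(\phi_1)+yT_\alpha(\phi_2).$$

The limit at $0$ follows from (1.1) by dominated convergence, since $2P(\xi_1>0,\xi_2>0)=(1+\tau)/2$. The limit at $\infty$ follows from $\lambda\le2xT_\alpha(\psi/2)$.

By (5.3), $xp_\alpha(\phi_1)=yp_\alpha(\phi_2)$. The terms containing derivatives of $\phi_1$ therefore cancel, and

$$\lambda'=-yp_\alpha(\phi_2)N,\qquad \partial_\psi\lambda=-yp_\alpha(\phi_2),\qquad N:=\kappa(\phi_1)+\kappa(\phi_2). \tag{5.4}$$

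If $\rho\le0$, or $x=y$, or $\alpha\ge\alpha^*$, then $\phi_2\ge0$ and $N>0$. This proves (a).

Now let $\rho>0$ and $x>y$. Then $|\phi_2|<\phi_1$, and Lemma 5.1(ii) gives

$$\kappa_\phi(\phi_1)-\kappa_\phi(\phi_2)<0. \tag{5.5}$$

As $\alpha\to0$ we have $\phi_1\to\pi/2$ and $\phi_2\to\psi-\pi/2<0$. By Lemma 5.1(i), $N<0$ for small α, so $N$ has a zero in $(0,\alpha^*)$.

At any zero, $\phi_2=-a$ with $0<a<\phi_1$ and $\kappa(a)=\kappa(\phi_1)$. Hence

$$\frac{dN}{d\alpha}=\big[\kappa_\alpha(\phi_1)-\kappa_\alpha(a)\big]+\big[\kappa_\phi(\phi_1)-\kappa_\phi(\phi_2)\big]\frac{d\phi_1}{d\alpha}>0$$

by Lemma 5.1(iii), (5.5) and $d\phi_1/d\alpha<0$. The zero is therefore unique, and $\lambda''<0$ there. This proves (b).

Finally, fix α and let $x/y$ increase from $1$ to $\infty$. By (5.5), $N$ decreases strictly from $2\kappa(\psi/2)>0$ to $\kappa(\psi-\pi/2)<0$. So each α is the turning point for exactly one ratio. The implicit function theorem shows that $\alpha_0$ increases with the ratio. ∎

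**Proof of Corollary 2.2.** Let $N_j$ be the value of $N$ at $(x_j,1)$. Inequality (5.5) holds for all $|\rho|<1$, so $N_2<N_1$. By (5.4) the Jacobian is nonsingular.

For fixed α, the first component decreases from $1$ to $0$ as ψ runs through $(0,\pi)$. Each of its level sets is thus a smooth graph $\psi(\alpha)$, $\alpha>0$, with $\psi'=-N_1$. Along this graph, the derivative of the second component is a positive multiple of $N_1-N_2>0$. ∎

**Proof of Corollary 3.1.** Since $\lambda'(\alpha)=0$, Taylor's formula gives

$$\hat\lambda-\lambda=\big(\tfrac12\lambda''(\alpha)+o_p(1)\big)(\hat\alpha-\alpha)^2+\big(\partial_\rho\lambda+o_p(1)\big)(\hat\rho-\rho).$$

Both limits follow. The signs are given by Theorem 2.1(b) and (5.4). ∎

**Proof of Proposition 4.1.** Let α exceed the threshold, and put $r_{ij}=(x_i/x_j)^{1/\alpha}$. Then $r_{ij}>\rho_{ij}$ for $i\ne j$. The variables $\xi_j-\rho_{ij}\xi_i$ are independent of $\xi_i$, so

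$$Q_i(s):=P(\xi_j>r_{ij}s\ \ \forall j\ne i\mid\xi_i=s)=P\big(\xi_j-\rho_{ij}\xi_i>(r_{ij}-\rho_{ij})s\ \ \forall j\ne i\big)$$

is strictly decreasing. For $\alpha'\ge\alpha$, bound the minimum in (1.1) by the term that attains it at α. This gives

$$\lambda(\alpha')\le\sum_ix_iEQ_i(\chi_{\alpha'+1}),$$

with equality at $\alpha'=\alpha$. Here $\chi_\nu$ has the chi distribution with ν degrees of freedom, which is strictly stochastically increasing in ν. ∎

**Proof of Proposition 4.2.** Let $D=\{\xi_2>0,\dots,\xi_d>0\}$. As $y\to\infty$,

$$\lambda(\alpha;(1,y,\dots,y),R)\to P(D)\,E[(\xi_1)_+^\alpha\mid D]/m_\alpha .$$

Write $\xi_i=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_i$ with independent standard normal $\zeta_i$. Given $D$, the density of $\zeta_0$ is proportional to $e^{-v^2/2}\Phi\big(v\sqrt{\rho/(1-\rho)}\big)^{d-1}$. So $\zeta_0\to\infty$ in conditional probability, and $\mu_d:=E[(\xi_1)_+^{\alpha_1}\mid D]\to\infty$. By Jensen's inequality, the supremum is at least $\mu_d^{\alpha_2/\alpha_1-1}m_{\alpha_1}/m_{\alpha_2}$. ∎

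We prove Theorem 4.3 by reducing it to the following one-dimensional setting. Let $J$ be a compact interval and let $V\in C^2(J)$ satisfy $V''\ge1$. Let $z_1,\dots,z_d$ be positive affine functions on $J$ with $|z_i'|\le1$. For $K\ge1$ define

$$\Psi(\alpha,v)=-\frac1K\ln\sum_i\big(x_iz_i(v)^\alpha\big)^{-K},\qquad I(\alpha)=\int_Je^{\Psi(\alpha,v)-V(v)}\,dv. \tag{5.6}$$

Thus $e^\Psi$ is a smooth version of $\min_ix_iz_i^\alpha$.

Step 1 of the next proof is a standard variational formula for the second derivative of a marginal; compare Brascamp and Lieb (1976) and Ball, Barthe and Naor (2003). The difficulty here is that the index attaining the minimum depends on both $v$ and α. Steps 2 to 4 deal with this.

**Lemma 5.2.** *Fix α, and put $\epsilon=(\ln I)'(\alpha)-\frac12\ln\alpha$ and $\mathcal E=1-\alpha(\ln I)''(\alpha)$. Then $\mathcal E\ge0$. Moreover:*

*(i) if $\alpha\ge\frac95$ and $-\frac59\le\epsilon\le0$, then $\mathcal E\ge\frac12+\frac\epsilon2-\frac2{5\alpha}$;*

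*(ii) if $\alpha\ge18$ and $-1\le\epsilon\le0$, then $\mathcal E\ge\frac12+\frac\epsilon2-72\alpha^{-3/2}$.*

*Proof. Step 1: a lower bound for $\mathcal E$.* Let $v$ have density $\pi=e^{\Psi-V}/I$. Given $v$, choose an index ι with probabilities proportional to $(x_iz_i^\alpha)^{-K}$. Put $f=\ln(z_\iota(v)/\sqrt\alpha)$. Then $Ef=\epsilon$ and $\Psi_\alpha-E\Psi_\alpha=E[f-\epsilon\mid v]$.

Let $Y(v)$ solve $(\pi Y)'=-(\Psi_\alpha-E\Psi_\alpha)\pi$ and vanish at both ends of $J$. Equivalently,

$$Y'+(\Psi_v-V')Y=-E[f-\epsilon\mid v]. \tag{5.7}$$

For Lipschitz θ, integration by parts gives

$$E[(f-\epsilon)\theta(v)]=E[Y\theta'(v)]. \tag{5.8}$$

In particular $\operatorname{Var}\Psi_\alpha=E[Y\Psi_{\alpha v}]$. Squaring (5.7) and integrating by parts also gives $\operatorname{Var}\Psi_\alpha=E[Y'^2+(V''-\Psi_{vv})Y^2]$. Take twice the first expression minus the second, and use $(\ln I)''=E\Psi_{\alpha\alpha}+\operatorname{Var}\Psi_\alpha$. This yields

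$$(\ln I)''=E\big[\Psi_{\alpha\alpha}+2Y\Psi_{\alpha v}+Y^2\Psi_{vv}-Y'^2-V''Y^2\big].$$

Define

$$\omega=\alpha Yz_\iota'/z_\iota,\qquad B=V'Y,\qquad W=\alpha V''Y^2,\qquad p=B-(f-\epsilon)-\omega .$$

By (5.7), $E[p\mid v]=Y'$. Differentiating (5.6) twice in the direction $(1,Y)$ gives

$$\Psi_{\alpha\alpha}+2Y\Psi_{\alpha v}+Y^2\Psi_{vv}=\alpha^{-1}E[2\omega-\omega^2\mid v]-K\operatorname{Var}(f+\omega\mid v).$$

Since $K\ge1$ and $\operatorname{Var}(f+\omega\mid v)=\operatorname{Var}(p\mid v)$, we conclude that

$$\mathcal E\ge E\big[(1-\omega)^2+\alpha p^2+W\big]\ge0. \tag{5.9}$$

The assumptions $V''\ge1$ and $|z_i'|\le1$ give $W\ge e^{2f}\omega^2$.

*Step 2: reduction to a pointwise inequality.* Put $\beta=B+\epsilon-\frac12$, which is a $C^1$ function of $v$ alone. Let $\vartheta\ge0$ be continuous and piecewise $C^1$ with $0\le\vartheta'\le\alpha/2$. Write $j=\vartheta'(\beta)$, with $j=0$ at corners. This convention is harmless because $\beta'=0$ almost everywhere on each level set of β. By (5.8),

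$$E[(f-\epsilon)\vartheta(\beta)]=E[j(V''Y^2+BY')]=E[j(W/\alpha+Bp)].$$

As $\epsilon\le0$, it follows from (5.9) that $\mathcal E-\frac12-\frac\epsilon2\ge ES$, where

$$S=(1-\omega)^2+\alpha p^2+W-\tfrac12-\tfrac f2+f\vartheta(\beta)-j(W/\alpha+Bp).$$

Introduce

$$b=\omega-\frac1{1+e^{2f}},\qquad \Delta=\frac{f-\tanh f}2,\qquad h=\frac f2+\Delta .$$

Then

$$\beta=h+b+p,\qquad (1-\omega)^2+e^{2f}\omega^2=\tfrac12+\tfrac12\tanh f+(1+e^{2f})b^2,\qquad e^{2f}\omega^2\le2e^{2f}b^2+\tfrac12 .$$

Using $W\ge e^{2f}\omega^2$ and $j\le\alpha/2$, we obtain

$$S\ge b^2+\alpha p^2-\Delta+f\vartheta(\beta)-jBp-\frac j{2\alpha}. \tag{5.10}$$

Note that Δ has the sign of $f$. For $f>0$, the inequality $f\coth f\le1+f^2/3$ gives

$$\Delta\le\frac{f^3}{2(3+f^2)}\le\min\Big(\frac{f^3}6,\ \frac{f^2}{4\sqrt3}\Big). \tag{5.11}$$

*Step 3: proof of (i).* Take $\vartheta(\beta)=\beta_+/2$.

Suppose first that $\beta\le0$. If $f\le0$, then $S\ge0$ by (5.10). If $f>0$, then $|b+p|\ge h\ge f/2$, and so

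$$b^2+\alpha p^2\ge\frac{\alpha}{1+\alpha}(b+p)^2\ge\frac9{56}f^2\ge\Delta .$$

Again $S\ge0$.

Now let $\beta>0$, so that $j=\frac12$. We have $B=\beta+(\frac12-\epsilon)$ with $\frac12\le\frac12-\epsilon\le\frac{19}{18}$, and

$$\frac\alpha2p^2-\frac12\Big(\frac12-\epsilon\Big)p-\frac1{4\alpha}\ \ge\ -\frac1\alpha\Big(\frac{(19/18)^2}8+\frac14\Big)\ \ge\ -\frac2{5\alpha}.$$

The remaining terms of (5.10) are at least

$$b^2+\tfrac9{10}p^2-\Delta+\tfrac12(f-p)(h+b+p)=\big(\tfrac12fh-\Delta\big)+b^2+\tfrac25p^2+\tfrac12\big(fb+(f-h)p-bp\big).$$

Here $|f-h|\le|f|/2$. Also

$$\tfrac12fh-\Delta=f^2/4-\Delta(1-f/2)\ge f^2/6,$$

which is immediate for $f\notin(0,2)$ and follows from (5.11) otherwise. The remaining terms are therefore at least

$$\frac{f^2}6+b^2+\frac25p^2-\frac{|fb|}2-\frac{|fp|}4-\frac{|bp|}2=\Big(|b|-\frac{|f|+|p|}4\Big)^2+\frac5{48}\Big(|f|-\frac95|p|\Big)^2\ge0 .$$

Hence $S\ge-2/(5\alpha)$ in all cases.

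*Step 4: proof of (ii).* Take $\vartheta(\beta)=2(\beta_+\wedge\frac12)^2$. Then $j=4\beta$ for $0<\beta<\frac12$, where $0<B\le2$, and $j=0$ elsewhere. Put $r=b+p=\beta-h$. We have

$$\frac\alpha2p^2-jBp\ge-\frac{j^2B^2}{2\alpha},\qquad b^2+\frac\alpha2p^2\ge\frac9{10}r^2 .$$

So (5.10) gives

$$S\ge S_0-\frac{18\beta}\alpha1_{\{0<\beta<1/2\}},\qquad S_0:=\tfrac9{10}r^2+f\vartheta(\beta)-\Delta .$$

We claim that $S_0\ge\frac16\beta^31_{\{0<\beta<1/2\}}$. There are three cases.

- Let $f\le0$. The claim is clear if $\beta\le0$. If $\beta>0$, then $r\ge\beta+|f|/2$, so $|f|\vartheta(\beta)\le|f|\beta\le r^2/2$. Hence $S_0\ge\frac25\beta^2$.

- Let $f>0$ and $\beta\ge\frac12$. Then $S_0\ge f/2-\Delta>0$.

- Let $f>0$ and $\beta<\frac12$, and put $S_1=\frac9{10}r^2+2f\beta_+^2$. Since $f/2\le h\le\beta_++|r|$, the Cauchy–Schwarz inequality and (5.11) give
$$S_1\ge\frac{f^3}{2(1+20f/9)}\ge\frac65\Delta .$$
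The last step uses $5f^2-\frac{40}3f+9>0$. Thus $S_0\ge S_1/6$. If $\beta>0$, then $\beta\le f+|r|$, so $\beta^3\le f\beta^2+\frac12\beta(\beta^2+r^2)$. This implies $\beta^3\le S_1$.

The claim follows, and $S\ge\min_{\beta\ge0}(\beta^3/6-18\beta/\alpha)=-72\alpha^{-3/2}$. ∎

**Proof of Theorem 4.3.** We show that $g\lambda$ is unimodal for two choices of a positive function $g$, specified through $t=(\ln g)'$.

For (a), take $t(\alpha)=\gamma/\alpha$. For (b), define $\alpha_*>18$ by $75\alpha_*^{-3/2}=\frac23$, and take the $C^1$ function

$$t(\alpha)=\begin{cases}\frac23+\ln(\alpha_*/\alpha),&\alpha\le\alpha_*,\\[2pt] 75\,\alpha^{-3/2},&\alpha>\alpha_*.\end{cases}$$

In this case $g(\alpha)=\exp(-\int_\alpha^\infty t)$ is increasing, and $e^{-C/\sqrt{1+\alpha}}\le g(\alpha)\le1$ for an absolute constant $C$. So unimodality of $g\lambda$ implies (b).

*Step 1: the one-dimensional case.* We show that $gI/m_\alpha$ is unimodal for every $I$ of the form (5.6). It suffices to prove that $H=\ln(gI/m_\alpha)$ has $H''<0$ at each critical point.

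Since $m_\alpha=2^{\alpha/2-1}\Gamma(\frac{\alpha+1}2)/\sqrt\pi$, the integral formula for the digamma function gives

$$\delta(\alpha):=(\ln m_\alpha)'-\tfrac12\ln\alpha=\frac12\int_0^\infty\Big(\frac1s-\frac1{\sinh s}\Big)e^{-\alpha s}\,ds .$$

The bracket lies between $0$ and $s/6$. Hence $0\le\delta\le1/(12\alpha^2)$ and $\delta'\ge-1/(6\alpha^3)$.

If $\alpha t'\le-1$, then $H''<0$, because $\mathcal E\ge0$ and $(\ln m_\alpha)''>0$. This covers $t\ge1$ in (a) and $\alpha\le\alpha_*$ in (b). At any other critical point we have $\epsilon=\delta-t\in[-t,0]$ and

$$\alpha H''\le\tfrac12-\mathcal E+\frac1{6\alpha^2}+\alpha t'. \tag{5.12}$$

In (a), $\alpha t'=-t$ and $1/\alpha\le t$. If $\frac59\le t<1$, the right side of (5.12) is at most $\frac12+t^2/6-t<0$. If $t<\frac59$, Lemma 5.2(i) bounds it by

$$\tfrac t2+\tfrac{2t}5+\tfrac{t^2}6-t<0 .$$

In (b), Lemma 5.2(ii) bounds it by

$$\tfrac t2+72\alpha^{-3/2}+\tfrac1{6\alpha^2}-\tfrac{3t}2=-3\alpha^{-3/2}+\tfrac1{6\alpha^2}<0 .$$

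*Step 2: localization.* We use the localization lemma of Lovász and Simonovits (1993):

> If $f_1,f_2$ are lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals, then there are $a,b\in\mathbb R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(s)^{d-1}f_j((1-s)a+sb)\,ds>0$ for $j=1,2$.

Suppose that $g\lambda$ is smaller at α than at both $\alpha_1<\alpha$ and $\alpha_2>\alpha$. Let $A_i$ denote the rows of $A$, which are unit vectors, and put

$$M_\alpha(w)=\frac{g(\alpha)}{m_\alpha}\min_ix_i(A_iw)_+^\alpha\,e^{-|w|^2/2},\qquad w\in\mathbb R^d .$$

The lemma applies to the continuous functions $f_j=M_{\alpha_j}-M_\alpha$. By continuity we may assume $a\ne b$.

Parametrize the segment by arc length as $w(v)$, and set $z_i(v)=A_iw(v)$. Then $|z_i'|\le1$. Both integrands vanish unless $l$ and all $z_i$ are positive. Both integrals therefore stay positive on some compact interval $J$ on which $l$ and all $z_i$ are positive.

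On $J$, the function $V=|w|^2/2-(d-1)\ln l$ satisfies $V''\ge1$. As $K\to\infty$, $e^\Psi$ converges uniformly on $J$ to $\min_ix_iz_i^\alpha$, for each of the three indices. So for large $K$ the function $gI/m_\alpha$ is not unimodal, contrary to Step 1. ∎

**Proof of Corollary 4.4.** The function $\alpha\lambda(\alpha)$ is positive and continuous. It tends to $0$ at $0$ because $\lambda\le\min_ix_i$. It tends to $0$ at $\infty$ because $\lambda\le2\max_ix_i\,T_\alpha(\frac12\arccos\rho_{12})$, which decays exponentially. So $\bar\alpha$ exists.

By Theorem 4.3(a), $\alpha\lambda(\alpha)$ is nondecreasing before $\bar\alpha$ and nonincreasing after it. This gives every assertion except concavity.

On $[\bar\alpha,\infty)$, each chord of the graph of $\ln\lambda$ against $\ln\alpha$ has a slope $-\gamma$ with $\gamma\ge1$. Unimodality of $\alpha^\gamma\lambda$ shows that the graph lies above this chord. ∎

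**Proof of Theorem 4.6.** Write the blocks as $(\xi_k,\tilde\xi_k)$ and give them the weights $(1,y_k)$, $k=1,\dots,q$. For $0\le j\le q$ define

$$M_j=\max\Big(\max_{k\le q}(\xi_k)_+^\alpha,\ \max_{k\le j}y_k(\tilde\xi_k)_+^\alpha\Big),$$

$$L_j(\alpha)=\frac{E\big[M_j;\ \tilde\xi_k\le0\ \ \forall k>j\big]}{m_\alpha}-\sum_{k\le j}2^{k-q}y_k .$$

Then $L_q$ differs from ℓ by a constant. Write $M_{j+1}=\eta+(M_j-\eta)_+$ with $\eta=y_{j+1}(\tilde\xi_{j+1})_+^\alpha$. Independence of the blocks and dominated convergence give, for each α,

$$L_{j+1}(\alpha)\to L_j(\alpha)\quad\text{as } y_{j+1}\to\infty. \tag{5.13}$$

Next fix the weights, let $\alpha\to\infty$, and put $\psi=\arccos\rho$. The maximum of nonnegative numbers differs from their sum by at most the sum of their pairwise minima. All correlations are at most ρ, so these minima contribute $O(T_\alpha(\psi/2))$. Also $E[(\xi_k)_+^\alpha;\tilde\xi_k\le0]=m_\alpha T_\alpha(\pi/2-\psi)$. Hence

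$$L_j(\alpha)=c_j+(q-j)2^{j+1-q}\,T_\alpha(\pi/2-\psi)+O\big(T_\alpha(\psi/2)\big),$$

where

$$c_j=2^{j-q}\sum_{k\le j}(1+y_k)-\sum_{k\le j}2^{k-q}y_k .$$

The difference $c_{j+1}-c_j$ is positive and does not depend on $y_{j+1}$. Since $0<\rho<\frac12$, we have $0<\pi/2-\psi<\psi/2$, and so $T_\alpha(\psi/2)=o(T_\alpha(\pi/2-\psi))$. For $j<q$, the function $L_j$ therefore converges to $c_j$ from above.

By induction on $j$ we choose $y_1,\dots,y_j$ and $a_1<b_1<\dots<a_j<b_j$ such that

$$L_j(a_1)>L_j(b_1)<L_j(a_2)>\dots>L_j(b_j)<c_j .$$

There is nothing to choose for $j=0$. Given the choice for some $j<q$, take $a_{j+1}$ beyond all earlier points with $L_j(a_{j+1})>c_j$. Then take $b_{j+1}>a_{j+1}$ with $L_j(b_{j+1})<L_j(a_{j+1})\wedge c_{j+1}$. By (5.13), the required chain of inequalities holds for $L_{j+1}$ once $y_{j+1}$ is large enough.

At $j=q$ we obtain $q$ valleys separated by $q-1$ peaks, hence at least $d-1$ changes of direction. ∎

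## References

Ansari, J. and Rockel, M. (2023). Dependence properties of bivariate copula families. arXiv:2310.17307.

Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* **119**, 41–63.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. arXiv:2209.02039.

Demarta, S. and McNeil, A.J. (2005). The t copula and related copulas. *Internat. Statist. Rev.* **73**, 111–129.

Klüppelberg, C., Kuhn, G. and Peng, L. (2006). Multivariate tail copula: modeling and estimation. Sonderforschungsbereich 386, Paper 468.

Koike, T., Hofert, M. and Tsunekawa, H. (2026). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

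Krajina, A. (2012). A method of moments estimator of tail dependence in meta-elliptical models. *J. Statist. Plann. Inference* **142**, 1811–1823.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**, 359–412.

Nikoloulopoulos, A.K., Joe, H. and Li, H. (2009). Extreme value properties of multivariate t copulas. *Extremes* **12**, 129–148.
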